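# A Two-Thirds Law: KV Cache Quantization with Error-Canceling Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Transforms for low-bit KV caches are designed under a model in which rounding errors are independent. In that model, WUSH is optimal, and its loss has order $d^{-1}\|\sigma\|_1^2$, where $d$ is the head dimension and $\sigma$ is the joint spectrum of the data and the Hessian. We ask whether a transform can instead make the rounding errors cancel. For the deterministic QuEST quantizer on Gaussian data at any fixed bitwidth, we show that the best loss of a linear transform with a linear decoder has order $d^{-2}\|(\sigma_2,\dots,\sigma_d)\|_{2/3}^2$, up to a factor $\log^2 d$. The lower bound covers all decoders, and the upper bound extends to arbitrary data with a logarithmic loss. Cancellation also occurs when the decoder must be the inverse transform. For $\sigma_i=i^{-\beta}$ and at least two bits, the order predicted by the model cannot be improved if $\beta<1$. If $\beta>1$, an invertible transform beats it by a power of $d$, while the true loss of WUSH does not tend to zero.

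## 1 Introduction

A quantized KV cache stores each key or value as a few bits per coordinate and one scale per token. A linear transform applied before quantization decides how these bits are used. WUSH-KV (Chen et al., 2026b) builds this transform from a Gram matrix and a Hessian. Its authors prove near-optimality for the QuEST quantizer among transforms with balanced coordinate sensitivity. Their analysis treats clipping exactly and replaces rounding with independent noise.

This model settles in advance how redundancy can help. If an important direction is spread over $m$ coordinates, their errors average, and the squared error falls like $m^{-1}$. Real rounding errors are functions of the input, and the transform controls how they are related. Coordinates whose thresholds interleave act as one finer quantizer, with squared error of order $m^{-2}$. It is not clear that a linear transform can arrange this, because it has no offsets and all coordinates share a symmetric grid.

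In this work, we show that it can, and we determine how much is gained. Two features of the quantizer in WUSH-KV make cancellation possible. The stored scale can carry a reference variable, which supplies the missing offsets. Clipping lets coordinates with different gains resolve different parts of the range. The first mechanism gives the optimal order, in which the exponent $2/3$ replaces the exponent $1$ of the nuclear norm. The second works with the inverse transform as decoder, and it beats the model on every summable power-law spectrum.

## 2 Related Work

**Transforms under noise models.** WUSH (Chen et al., 2026a) minimizes a product of two traces, and the minimum is a squared nuclear norm. The same optimization appears in fixed-point filter design (Mullis and Roberts, 1976). Chen et al. (2026b) add clipping to the analysis. Sao et al. (2026) prove a tight nuclear-norm bound for dithered matrix products, and Shlezinger et al. (2019) optimize separate linear encoders and decoders under dither. The survey of Jokar (2026) stresses that the optimality of WUSH concerns a model. Our results do not contradict these theorems. They show that the nuclear-norm bound fails by an unbounded factor under deterministic rounding.

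**Deterministic quantization of redundant expansions.** Wang and Xu (2011) study rounding of tight frames without the white-noise assumption. Counting cells shows that squared error cannot decay faster than the inverse square of the redundancy (Thao and Vetterli, 1996; Goyal et al., 1998). Our lower bound follows this idea. It must also handle curved cells and a decoder that receives an exact real number. Shevchenko et al. (2023) consider $d>k$ sign measurements of a white Gaussian vector in $\mathbb R^k$, with no stored scale. They show that every linear decoder has error at least of order $k/d$ per coordinate. Our construction reaches $k^2/d^2$ once the scale is stored.

**Interleaved thresholds.** Building a fine quantizer from shifted comparators is the principle of the flash converter. Bernardo et al. (2022) allocate such comparators among the eigenchannels of a receiver. Zhao et al. (2019) duplicate network channels and offset the copies to control rounding error. These methods set their offsets directly. The passage between affine thresholds and homogeneous ones in an extra dimension is used by Knudson et al. (2016). Our threshold spacing follows the cube-root rule of Panter and Dite (1951).

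## 3 Background on the Quantizer and the Noise Model

**The quantizer.** Fix a bitwidth $b\ge1$. Let $\alpha_b$ be the clipping constant of QuEST (Panferov et al., 2025), and put $\delta_b=2\alpha_b/(2^b-1)$ and $K=2^{b-1}-1$. With $\operatorname{sign}(0)=1$, the quantizer acts on a nonzero group $y\in\mathbb R^d$ by

$$
\Delta=\delta_b d^{-1/2}\|y\|,\qquad \mathcal Q(y)=\Delta\, q(y/\Delta),\qquad q(t)=\tfrac12\sum_{l=-K}^{K}\operatorname{sign}(t-l). \tag{1}
$$

Here $q$ acts coordinatewise, and $\mathcal Q(0)=0$. The cache stores the step $\Delta$ and the code $q(y/\Delta)$.

**The loss.** Let $x\in\mathbb R^d$ be a cached vector with $M=\mathbb E[xx^\top]\succ0$, and let $H\succeq0$ be the Hessian. For a transform $T$ and a decoder $A$, both $d\times d$, define

$$
\hat x=A\,\mathcal Q(Tx),\qquad \ell(T,A)=\mathbb E\big[(\hat x-x)^\top H(\hat x-x)\big].
$$

Write $\ell_{\rm inv}$ for the infimum with $A=T^{-1}$ and $\ell_{\rm lin}$ for the infimum over all pairs. Write $\ell_{\rm any}$ for the infimum when $\hat x$ may be any measurable function of the step and the code. Thus $\ell_{\rm any}\le\ell_{\rm lin}\le\ell_{\rm inv}$. For keys, a separate decoder amounts to multiplying queries by $A^\top$ in place of $T^{-\top}$.

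**Modes.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $M^{1/2}H^{1/2}$, and put $\|\sigma\|_p=(\sum_i\sigma_i^p)^{1/p}$. Whitening and rotating $x$ gives $M=I$ and $H=\operatorname{diag}(\sigma_i^2)$. This change of basis can be absorbed into $T$ and $A$, so we assume it throughout. We call the coordinates $x_i$ *modes*. The loss is then $\sum_i\sigma_i^2\,\mathbb E(\hat x_i-x_i)^2$. Up to a scalar, the undamped WUSH transform is $T_\star=\mathcal H\operatorname{diag}(\sigma)^{1/2}$, with $\mathcal H$ a normalized Hadamard matrix.

**The modeled optimum.** An invertible $T$ is *sensitivity-balanced* if $T^{-\top}HT^{-1}$ has constant diagonal. With independent rounding noise and no clipping, the least loss over invertible transforms is

$$
\ell_{\rm model}=\frac{\delta_b^2}{12}\,\frac{\|\sigma\|_1^2}{d}, \tag{2}
$$

and WUSH attains it. With clipping, every balanced transform has modeled loss at least $(1-\alpha_b^{-2})\ell_{\rm model}$ (Chen et al., 2026b, Appendix B). All results below concern the deterministic quantizer in Eq. (1).

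## 4 Error-Canceling Transforms

We first allow a separate decoder, then require the inverse transform, and finally examine WUSH itself. The letters $c$ and $C$ denote positive absolute constants.

### 4.1 The Two-Thirds Law

**Theorem 1.** *Let $d\ge4$ and $b\ge1$.*

*(a) If $x$ is centered Gaussian, then*

$$
\frac{c}{4^b d^2}\sum_{i=2}^d(i-1)^2\sigma_i^2\;\le\;\ell_{\rm any}\;\le\;\ell_{\rm lin}\;\le\;\frac{184}{(d-2)^2}\Big(\sum_{i=2}^d\sigma_i^{2/3}\Big)^3. \tag{3}
$$

*The right side is at most $C4^b(\ln d)^2$ times the left side.*

*(b) For every distribution of $x$, including the empirical distribution of a calibration set,*

$$
\ell_{\rm lin}\le C(\ln d)^2\,d^{-2}\|\sigma\|_{2/3}^2 .
$$

Appendix A proves the upper bounds, and Appendix B proves the lower bound. The construction lets one variable $z$ dominate the norm of $Tx$, so that the stored step is proportional to $|z|$. A small coordinate proportional to $x_i-\theta z$ is then reconstructed as a multiple of $|z|\operatorname{sign}(x_i-\theta z)$. Sums of these terms form a staircase in $x_i/z$ with freely chosen thresholds. Taking $z=x_1$ recovers the first mode at no cost, which is why $\sigma_1$ is absent from Eq. (3).

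If $k\ge2$ singular values equal one and the rest vanish, both sides of Eq. (3) have order $k^3/d^2$ for fixed $b$. The modeled optimum has order $k^2/d$. The upper bounds also hold, with other constants, for the percentile-clipped quantizer that WUSH-KV uses in its benchmarks (Appendix A.3).

### 4.2 Invertible Transforms

The inverse transform is a more demanding decoder. A mode that occupies many coordinates must share them with other modes, and these perturb its thresholds. The next result controls this tradeoff for every spectrum. Its construction interleaves the thresholds through unequal gains and needs no dominant variable.

**Theorem 2.** *Let $x$ be centered Gaussian, $b\ge2$, $d\ge16$, and $k=\lfloor d/16\rfloor$. For every $0<\epsilon\le1$,*

$$
\ell_{\rm inv}\le C_b(\ln d)^C\left(\frac{\|\sigma\|_{4/5}^2}{d^{3/2}}+\epsilon\,\frac{\|\sigma\|_1^2}{d}+\frac{d\,\sigma_{k+1}^2}{\epsilon^2}\right), \tag{4}
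$$

*where $C_b$ depends only on $b$.*

Appendix C gives the proof. When the spectrum is close to low rank, invertible transforms attain the full two-thirds law, even under the balance restriction.

**Theorem 3.** *Let $x$ be centered Gaussian, $b\ge1$, $d$ even, and $2\le k\le d/16$. Fix $\sigma_1\ge\dots\ge\sigma_k>0$. If $\sigma_{k+1}$ is sufficiently small, some sensitivity-balanced invertible $T$ satisfies*

$$
\ell(T,T^{-1})\le 3000\,d^{-2}\Big(\sum_{i=2}^k\sigma_i^{2/3}\Big)^3 .
$$

Appendix D gives the proof. For fixed $b\ge2$ and $\sigma_1=\dots=\sigma_k$, this loss is below the modeled lower bound for balanced transforms by a factor of order $d/k$.

### 4.3 The Deterministic Loss of WUSH

WUSH does not benefit from cancellation on summable spectra. Its errors do not even average out.

**Proposition 4.** *Fix $b$ and a positive, nonincreasing, summable sequence $(\sigma_i)_{i\ge1}$. Let $x$ be centered Gaussian, with spectrum $(\sigma_1,\dots,\sigma_d)$ and $d\ge2$. Then $\ell(T_\star,T_\star^{-1})$ is bounded below by a positive constant that depends on neither $d$ nor the Hadamard matrix.*

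Appendix E gives the proof.

## 5 Power-Law Spectra

**Setup.** We fix $b\ge2$, take Gaussian data with $\sigma_i=i^{-\beta}$, and let $d$ grow. In Theorem 2, we use $\epsilon=\min\{1,d^{2(1-\beta)/3}\}$. A tilde hides powers of $\ln d$.

| Loss | $0\le\beta<1$ | $1<\beta<3/2$ | $\beta>3/2$ |
|---|---|---|---|
| $\ell_{\rm model}$ | $\Theta(d^{1-2\beta})$ | $\Theta(d^{-1})$ | $\Theta(d^{-1})$ |
| WUSH, true loss | $\Omega(d^{1-2\beta})$ | $\Omega(1)$ | $\Omega(1)$ |
| $\ell_{\rm inv}$ | $\tilde\Theta(d^{1-2\beta})$ | $\tilde O(d^{-(1+2\beta)/3})$ | $\tilde O(d^{-\min\{3/2,\,(1+2\beta)/3\}})$ |
| $\ell_{\rm lin}$ and $\ell_{\rm any}$ | $\Theta(d^{1-2\beta})$ | $\Theta(d^{1-2\beta})$ | $\Theta(d^{-2})$ |

**Results.** Below $\beta=1$, no transform or decoder improves the order predicted by the noise model. Above $\beta=1$, an invertible transform improves it polynomially. With a separate decoder, the gain reaches a factor $d$ beyond $\beta=3/2$. In all three ranges, nonlinear decoding gains at most a constant over linear decoding.

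## 6 Conclusion

We showed that a linear transform can make the errors of a per-token quantizer cancel. At fixed bitwidth, the best loss follows the $2/3$ quasi-norm of the spectrum, up to logarithms. Two gaps remain. The bounds in Theorem 1 differ by $\log^2d$ at $\beta=3/2$, and we do not know the exact order of $\ell_{\rm inv}$ for $\beta>1$.

Our results describe limits, and we claim no gain at current head dimensions. The constants are large, and the transforms in Theorems 1 and 3 are poorly conditioned. A separate decoder would also require separate handling of the full-precision cache windows.

## A Upper Bounds in Theorem 1

### A.1 The scale as a reference

**Lemma 5.** *Let $z,f_1,\dots,f_{d-1}$ be linear forms in $x$, with $z\ne0$ almost surely on $\{x\ne0\}$. Let $a_1,\dots,a_{d-1}$ be vectors. Put $T_\eta x=(z,\eta f_1,\dots,\eta f_{d-1})$, and let $A$ have columns $0$ and $2\sqrt d\,a_j/\delta_b$. As $\eta\downarrow0$,*

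$$
A\,\mathcal Q(T_\eta x)\longrightarrow |z|\sum_j a_j\operatorname{sign}(f_j)\quad\text{in }L^2 .
$$

*Proof.* Both sides vanish at $x=0$. If $z\ne0$, the step tends to $\delta_b|z|/\sqrt d>0$. Hence $\eta f_j$ is eventually reconstructed as $\frac12\Delta\operatorname{sign}(f_j)$. Since $\|\mathcal Q(y)\|\le\alpha_b\|y\|$, dominated convergence applies. ∎

Given levels $0=\theta_0<\dots<\theta_{h-1}$, let $F$ round toward zero to the set $\{\pm\theta_j\}$. Away from ties,

$$
zF(x_i/z)=|z|\sum_{j=1}^{h-1}\frac{\theta_j-\theta_{j-1}}2\big(\operatorname{sign}(x_i-\theta_jz)+\operatorname{sign}(x_i+\theta_jz)\big). \tag{5}
$$

By Lemma 5, this estimate of $x_i$ costs $2(h-1)$ rows of the transform.

### A.2 Gaussian data

Take $z=x_1$. One row holds the reference, and a second recovers $x_1=|z|\operatorname{sign}(z)$. For $i\ge2$, use Eq. (5) with $1+\theta_j=(1-j/h)^{-3}$. Substituting $x_i=tz$ and integrating over $z$ gives

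$$
\mathbb E\big(x_i-zF(x_i/z)\big)^2=\frac2\pi\int_{\mathbb R}\frac{(t-F(t))^2}{(1+t^2)^2}\,dt\le\frac{16}\pi\int_0^\infty\frac{(t-F(t))^2}{(1+t)^4}\,dt .
$$

Put $1+t=v^{-3}$, and let $\bar v$ be $v$ rounded up to a multiple of $1/h$. Then

$$
0\le t-F(t)=v^{-3}-\bar v^{-3}\le3v^{-4}(\bar v-v).
$$

The last integral is therefore at most $27\int_0^1(\bar v-v)^2dv=9h^{-2}$. The error in mode $i$ is at most $46h^{-2}$.

Suppose $n$ rows are available for the staircases. Let $S=\sum_{i\ge2}\sigma_i^{2/3}$, which we may assume is positive. Choose $h_i=1+\lfloor n\sigma_i^{2/3}/(2S)\rfloor$. This uses at most $n$ rows, and the limiting loss is at most

$$
46\sum_{i\ge2}\sigma_i^2h_i^{-2}\le184\,S^3/n^2. \tag{6}
$$

Unused rows take $f_j=z$ and $a_j=0$. Setting $n=d-2$ proves the upper bound in Eq. (3).

### A.3 Arbitrary data and percentile clipping

Let $g\sim\mathcal N(0,I_d)$ be independent of $x$, and take $z=d^{-1/2}g^\top x$. Then $\mathbb Ez^2=\mathbb Ex_i^2=1$. Put $\lambda=\ln(1+d^{5/2})$ and $1+\theta_j=e^{j\lambda/h}$.

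For $|t|<d^{5/2}$, we have $|t-F(t)|\le(1+|t|)\lambda/h$. For all $t$, we have $|t-F(t)|\le|t|$. Given $x\ne0$, the variable $z$ is Gaussian with variance $\|x\|^2/d$. Thus ties have probability zero, and $|x_i/z|\ge d^{5/2}$ has probability at most $d^{-2}$. For $h\le d$, it follows that

$$
\mathbb E\big(x_i-zF(x_i/z)\big)^2\le\lambda^2h^{-2}\,\mathbb E(|x_i|+|z|)^2+d^{-2}\le(4\lambda^2+1)h^{-2}.
$$

Allocate rows as in Eq. (6), now including mode 1. Fix a $g$ for which the exceptional events are null and the loss is at most its average. Lemma 5 then proves Theorem 1(b).

The OSCAR-style quantizer (Zhou et al., 2026) clips at the $\kappa$-quantile of the magnitudes and spreads $2^b$ levels evenly over the remaining range. Let $\kappa\ge3/4$ and $d\ge8$. Fill $\lceil d/2\rceil$ rows with copies of $z$ and $-z$, using both signs. For small $\eta$, the range is exactly $[-|z|,|z|]$. Each nonzero $\eta f_j$ is then reconstructed as $|z|\operatorname{sign}(f_j)/(2^b-1)$. The same constructions apply to the remaining rows.

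## B Lower Bound in Theorem 1

We use the following theorem of Warren (1968). Any $N\ge k$ real polynomials of degree at most two in $k$ variables realize at most $(8eN/k)^k$ sign patterns in $\{-1,1\}^N$. The bound also holds if zeros count as positive, because we can add a small positive constant to each polynomial.

**Lemma 6.** *Let $N=2^bd$ and $1\le k<d$. For Gaussian data, every transform and every decoder satisfy*

$$
\sum_{i=1}^{k+1}\mathbb E(\hat x_i-x_i)^2\ge c\,k^3/N^2 .
$$

*Proof.* Condition on $x_{k+2},\dots,x_d$. Then $y=Tx=Bu+y_0$, where $u\sim\mathcal N(0,I_{k+1})$ collects the other modes. If $B=0$, the decoder learns nothing about $u$, and the claim is immediate. Assume $B\ne0$. The decoder observes $p=\|y\|^2$ and the code.

*1. Count the codes at a fixed scale.* The vector $y$ lies in an affine subspace of dimension $k+1$. Fixing $p$ restricts it to a $k$-sphere or a point and fixes $\Delta$. The code is then determined by at most $N$ affine inequalities $y_j\ge l\Delta$. Stereographic projection omits one point and turns these into quadratic inequalities on $\mathbb R^k$. For each $p$, the decoder therefore has at most $n_0=2(8eN/k)^k$ possible outputs.

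*2. Use the scale as a coordinate.* After a rotation of $u$, which preserves the unweighted error,

$$
p=p_0+\sum_{i=0}^k\lambda_i(u_i-a_i)^2,\qquad\lambda_i\ge0 .
$$

Order the coordinates so that $s=\lambda_0(1+a_0^2)^{1/2}>0$ is the largest of the numbers $\lambda_i(1+a_i^2)^{1/2}$. Then

$$
\operatorname{Var}p=\sum_i\lambda_i^2(2+4a_i^2)\le4(k+1)s^2.
$$

Let $G$ be the event that

$$
|p-\mathbb Ep|\le4s\sqrt{k+1}\qquad\text{and}\qquad|u_0-a_0|\ge\tfrac18(1+a_0^2)^{1/2}.
$$

The first condition fails with probability at most $1/4$ by Chebyshev's inequality. So does the second. Indeed, if $|a_0|\le2$, it excludes an interval of length at most $\sqrt5/4$. If $|a_0|>2$, failure requires $|u_0|>3/2$. Hence $\mathbb P(G)\ge1/2$.

Write $u'=(u_1,\dots,u_k)$. The map $u\mapsto(p,u')$ is at most two-to-one, and its Jacobian has magnitude at least $s/4$ on $G$. The density of $(p,u')$ restricted to $G$ is therefore at most $8s^{-1}(2\pi)^{-(k+1)/2}$.

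*3. Compare volumes.* A ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}\rho^k$. Integrating over the allowed interval for $p$ and the $n_0$ balls around the decoder outputs gives

$$
\begin{aligned}
\mathbb P\big(G,\ \|\hat u'-u'\|\le\rho\big)&\le 8s\sqrt{k+1}\cdot8s^{-1}(2\pi)^{-(k+1)/2}\cdot n_0(2\pi e/k)^{k/2}\rho^k\\
&\le52\,\big(51N\rho\,k^{-3/2}\big)^k .
\end{aligned}
$$

We used $k+1\le2^k$. For $\rho=k^{3/2}/(11000N)$, the bound is at most $1/4$. The error thus exceeds $\rho$ with probability at least $1/4$. Averaging over the conditioned modes proves the lemma. ∎

Set $\sigma_{d+1}=0$. Summation by parts and $k^3-(k-1)^3\ge k^2$ give

$$
\sum_i\sigma_i^2\,\mathbb E(\hat x_i-x_i)^2\ge\frac c{N^2}\sum_{k=1}^{d-1}(\sigma_{k+1}^2-\sigma_{k+2}^2)k^3\ge\frac c{N^2}\sum_{k=1}^{d-1}k^2\sigma_{k+1}^2 .
$$

Finally, Hölder's inequality gives

$$
\Big(\sum_{k<d}\sigma_{k+1}^{2/3}\Big)^3\le\Big(\sum_{k<d}k^{-1}\Big)^2\sum_{k<d}k^2\sigma_{k+1}^2.
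$$

This compares the two sides of Eq. (3) and completes the proof of Theorem 1.

## C Proof of Theorem 2

Here $\lesssim$ hides a factor $C_b(\ln d)^C$, and *negligible* means smaller than every fixed negative power of $d$. We may assume that $d$ is large in terms of $b$, since otherwise $T=I$ suffices. Put $L=(\ln d)^2$.

### C.1 A staircase from unequal gains

Fix $1\le m\le d$, and let $\chi=\sum_{l=1}^Kl^{-1}$. We have $\chi\ge1$ because $b\ge2$. Set $\theta_0=0$, and define $3m$ levels and weights by

$$
(\theta_j,w_j)=\begin{cases}\big(L\sqrt{j/m},\ (\theta_j-\theta_{j-1})/\chi\big),&1\le j\le m,\\ (L,\ W_1/m),&m<j\le2m,\\ (2L,\ W_2/m),&2m<j\le3m.\end{cases}
$$

Choose $W_1,W_2$ to solve $\sum_jw_j=0$ and $\sum_jw_j/\theta_j=1$. For $j\le m$, we have $0<w_j\le L/\sqrt{jm}$ and $w_j/\theta_j\le1/j$. Hence $|W_1|,|W_2|\lesssim1$, and

$$
\sum_j|w_j|\lesssim1,\qquad\sum_jw_j^2\lesssim m^{-1},\qquad\sum_j\theta_j^{-2}\lesssim m. \tag{7}
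$$

Let $F(t)=\sum_jw_jq(t/\theta_j)$. For $t>0$,

$$
q(t/\theta_j)=\tfrac12+\sum_{l=1}^K\mathbf 1\{t\ge l\theta_j\}.
$$

The halves cancel in $F$. For $0<t<L$, this leaves $F(t)=\chi^{-1}\sum_{l=1}^K[t/l]$, where $[u]$ is the largest of $\theta_0,\dots,\theta_m$ not exceeding $u$. Since $u^2-[u]^2\le L^2/m$, we have $u-[u]\le\min\{u,L^2/(mu)\}$.

The function $F$ is odd outside a finite set. For $0<D\lesssim1$ and almost every $|u|<LD$, we obtain

$$
|DF(u/D)-u|\lesssim f(u):=\min\{|u|,(m|u|)^{-1}\},\qquad\int_{\mathbb R}f^2=\tfrac83m^{-3/2}. \tag{8}
$$

### C.2 The transform

Put $v_j=w_j/\theta_j$, and let the columns of $U$ be an orthonormal basis of $v^\perp$. A *block* takes one mode $x_i$ with $i\le k$ and a vector $x'$ of $3m-1$ modes with indices above $k$. Its outputs are

$$
y_j=(x_i+\epsilon\xi_j)/\theta_j,\qquad\xi=Ux' .
$$

Since $\sum_jv_j=1$, the block is invertible, with

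$$
x_i=w^\top y,\qquad x'=\epsilon^{-1}U^\top\big(\operatorname{diag}(\theta)y-\mathbf 1\,w^\top y\big). \tag{9}
$$

Give each mode $i\le k$ its own block, with parameter

$$
m_i=1+\left\lfloor\frac d{32}\left(\frac{\sigma_i}{\sum_j\sigma_j}+\frac{\sigma_i^{4/5}}{\sum_j\sigma_j^{4/5}}\right)\right\rfloor .
$$

Then $\sum_im_i\le d/8$, so the blocks use at most $3d/8$ modes. Copy all remaining modes unchanged. This defines an invertible $T$. By Eq. (7), its step satisfies $\mathbb E\Delta^4\lesssim1$.

### C.3 The error of a block

**Lemma 7.** *For $i\le k$, $\ \mathbb E(\hat x_i-x_i)^2\lesssim m_i^{-3/2}+\epsilon/m_i$.*

*Proof.* Write $m=m_i$ and $\bar v=v/\|v\|$. Let $\gamma$ be an independent standard Gaussian. Then $g=\xi+\gamma\bar v$ has independent standard Gaussian entries. We have $\hat x_i=\Delta Z(\Delta,\gamma)$, where

$$
Z(D,t)=\sum_jw_j\,q\!\left(\frac{x_i+\epsilon g_j-\epsilon t\bar v_j}{\theta_jD}\right).
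$$

Both $\Delta$ and $\gamma$ depend on $g$, so we bound $Z$ uniformly in its two arguments.

*1. Restrict the arguments.* Let $\mathcal F$ be generated by all modes outside this block's $x'$. It is independent of $g$. Let $\Delta_0$ be the step obtained by setting this block's $\xi$ to zero.

Let $G\in\mathcal F$ be the event that the following two conditions hold. First, $x_1,\dots,x_k$, the copied modes, and the entries of $\xi$ in all other blocks have magnitude at most $\ln d$. Second, the copied modes have squared norm at least $d/4$. The complement of $G$ has negligible probability. On $G$, we have $\delta_b/2\le\Delta_0\lesssim1$ and $\Delta\ge\delta_b/2$.

If also $\|g\|_\infty,|\gamma|\le\ln d$, the triangle inequality and Eq. (7) give $|\Delta-\Delta_0|\le\rho$ for a deterministic $\rho\lesssim\epsilon$. Except with negligible probability, $G$ therefore holds and $(\Delta,\gamma)$ lies in

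$$
\Pi=\{(D,t):D\ge\delta_b/2,\ |D-\Delta_0|\le\rho,\ |t|\le\ln d\}.
$$

The exceptional event contributes negligible error by Cauchy-Schwarz, because $|\hat x_i|\lesssim\Delta$.

*2. Bound the weight near thresholds.* Call $j$ *active* if

$$
|x_i-l\theta_j\Delta_0|\le2\epsilon\ln d+2KL\rho\quad\text{for some }|l|\le K.
$$

Let $V$ be the sum of $w_j^2$ over active $j$. We can write $\Delta_0=\delta_b(ax_i^2+R^2)^{1/2}$, where $a$ is constant and $R$ is independent of $x_i$. On $G$, we have $R\ge1/2$. The increasing map $x_i\mapsto x_i/\Delta_0$ has derivative $\delta_b^2R^2/\Delta_0^3\gtrsim1$ there. The density of $x_i/\Delta_0$ restricted to $G$ is thus $\lesssim1$. It follows that $\mathbb P(G,\ j\text{ active})\lesssim\epsilon$, and

$$
\mathbb E[\mathbf 1_GV]\lesssim\epsilon/m. \tag{10}
$$

*3. Bound the fluctuation.* Condition on $\mathcal F$ within $G$, and put $\bar Z(D,t)=\mathbb E_gZ(D,t)$. Subtract the constant $w_jq(x_i/(\theta_j\Delta_0))$ from term $j$ of $Z$. The resulting terms are independent and bounded by $2^b|w_j|$. Term $j$ vanishes throughout $\Pi$ if $j$ is inactive and $|g_j|\le\ln d$.

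For fixed $g$, the terms change only across $3m(2K+1)$ lines in the $(D,t)$ plane. They therefore take at most $C_bm^2$ joint values. By symmetrization, $\mathbb E_g\sup_\Pi|Z-\bar Z|^2$ is at most four times the mean squared supremum of their sum with independent random signs. Hoeffding's inequality and a union bound over the joint values give

$$
\mathbb E_g\sup_\Pi|Z-\bar Z|^2\lesssim V+d^{-10}.
$$

*4. Bound the mean.* The function $a\mapsto\mathbb E\operatorname{sign}(a+g_j)$ is 1-Lipschitz. Replacing $t$ with zero changes the mean of an active term by at most $2^b|t\,w_j\bar v_j|$. The inactive terms change negligibly. Since $\|\bar v\|=1$, Cauchy-Schwarz gives

$$
\sup_\Pi|\bar Z(D,t)-\bar Z(D,0)|^2\lesssim V+d^{-10}.
$$

All $g_j$ have the same distribution. With $\zeta\sim\mathcal N(0,1)$, we therefore have

$$
D\bar Z(D,0)=\mathbb E_\zeta\big[DF((x_i+\epsilon\zeta)/D)\big].
$$

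For $|\zeta|\le\ln d$, the argument satisfies $|x_i+\epsilon\zeta|\le2\ln d<LD$. Since $\mathbb E\zeta=0$, Eq. (8) gives

$$
\sup_\Pi|D\bar Z(D,0)-x_i|^2\lesssim\mathbb E_\zeta f(x_i+\epsilon\zeta)^2+d^{-10}.
$$

The density of $x_i+\epsilon\zeta$ is at most one, so the right side has expectation $\lesssim m^{-3/2}$. Combining the three bounds with Eq. (10) proves the lemma. ∎

By Lemma 7 and the choice of $m_i$, the first $k$ modes contribute the first two terms of Eq. (4). In each block, Eq. (9) gives $\|\hat x'\|\lesssim\epsilon^{-1}\sqrt m\,\Delta$. Each copied mode has $|\hat x_j|\le2^b\Delta$. The modes above $k$ thus have total squared error $\lesssim d\epsilon^{-2}$, and their weights are at most $\sigma_{k+1}^2$. This gives the last term and proves Theorem 2.

## D Proof of Theorem 3

We modify the pair from Appendix A until its decoder is part of a balanced inverse. Assume first that $\sigma_{k+1}=0$. Write $u=(x_1,\dots,x_k)$, $H_k=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2)$, and $S=\sum_{i=2}^k\sigma_i^{2/3}$.

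*1. Make the decoder a left inverse.* Apply Appendix A.2 to $u$ with a group of $d/2$ rows. For each $i\le k$, reserve two rows $\eta u_i$ and $2\eta u_i$, initially with zero decoder columns. This leaves $n=d/2-2-2k\ge d/4$ rows for the staircases. By Eq. (6), the resulting pair $(T_\eta,A)$ has limiting loss at most $2944S^3/d^2$.

Let $r_i$ be column $i$ of $I_k-AT_\eta$, which stays bounded as $\eta\to0$. Give the two reserved rows the columns $-r_i/\eta$ and $r_i/\eta$. The new decoder $A_\eta$ satisfies $A_\eta T_\eta=I_k$.

If $2\eta|u_i|<\Delta$, the two rows have the same code, and their contributions cancel. Otherwise their combined contribution has norm at most $2^b\Delta\|r_i\|/\eta\le2^{b+1}|u_i|\|r_i\|$. Dominated convergence shows that the limiting loss is unchanged. Fix $\eta$ so that the loss is below $3000S^3/d^2$.

*2. Balance the columns.* Repeat each row of $T_\eta$ twice to obtain $T_1\in\mathbb R^{d\times k}$. This preserves the RMS and hence the step. Replace each column $a_j$ of $A_\eta$ by the two columns $a_j/2\pm s_j$, and call the result $A_1$. The reconstruction is unchanged, and $A_1T_1=I_k$. Since $k\ge2$, we can choose $s_j$ orthogonal to $a_j$ in the $H_k$ inner product. Choose its length so that all columns of $A_1$ have the same positive $H_k$-norm.

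*3. Complete the transform.* Let the columns of $U$ be a basis of $\ker A_1$, and put $T=[T_1,\ \epsilon U]$ with $\epsilon>0$. This matrix is invertible, and the first $k$ rows of its inverse form $A_1$. Therefore $T^{-\top}HT^{-1}=A_1^\top H_kA_1$ has constant diagonal.

The quantizer is continuous at $y$ unless $y_j^2=l^2\Delta^2$ for some $j$ and $0\le l\le K$. Suppose $y$ is the image of a standard Gaussian under a matrix with nonzero rows and rank at least two. Then each $y_j^2-l^2\Delta^2$ is a nonzero quadratic form, so these events are null. This applies to $T_1$. By dominated convergence, $\ell(T,T^{-1})<3000S^3/d^2$ for small $\epsilon$. Fix such a $T$.

*4. Allow a nonzero tail.* For the full Hessian $H$, let $D$ be diagonal with $D_{jj}^2=(T^{-\top}HT^{-1})_{jj}$. Then $DT$ is sensitivity-balanced. As $\sigma_{k+1}\to0$, the matrix $D$ tends to a positive multiple of the identity. The quantizer is positively homogeneous, so the continuity in step 3 shows that the loss of $DT$ tends to the loss found there. This proves Theorem 3.

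## E Proof of Proposition 4

Put $a_i=\sigma_i^{1/2}x_i$ and $\hat a=\mathcal H^\top\mathcal Q(\mathcal Ha)$. The loss of WUSH is at least $\sigma_2\,\mathbb E(\hat a_2-a_2)^2$.

*1. Find an input with a fixed error.* Let $a^0=(1,t,0,\dots,0)$. After division by the step, the entries of $\mathcal Ha^0$ are $\pm t_+$ on half of the rows and $\pm t_-$ on the other half, where

$$
t_\pm=\frac{1\pm t}{\delta_b\sqrt{1+t^2}}.
$$

Fix $0<t<\delta_b/4$ such that neither number is an integer. At this input,

$$
\hat a_2=\tfrac12\delta_b\sqrt{1+t^2}\,\big(q(t_+)-q(t_-)\big).
$$

The difference of the codes is an integer, so $|\hat a_2-t|\ge t$.

*2. Extend the error to a ball.* Suppose $\|a-a^0\|\le\tau$. The vector $\mathcal Ha/\Delta$ moves by $O(\tau\sqrt d)$, with constants independent of $d$ and $\mathcal H$. Since $t_\pm$ have a fixed distance from the integers, only $O(\tau^2d)$ codes change. The step is $O(d^{-1/2})$ and changes by $O(\tau d^{-1/2})$. Hence $\hat a$ moves by $O(\tau)$. For a small fixed $\tau$, we have $|\hat a_2-a_2|\ge t/2$ throughout the ball.

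*3. Bound the probability of the ball.* It suffices to treat the infinite Gaussian sequence $(a_i)_{i\ge1}$. Choose $n\ge2$ with $\sum_{i>n}\sigma_i\le\tau^2/4$. By Markov's inequality, $\sum_{i>n}a_i^2\le\tau^2/2$ with probability at least $1/2$. The first $n$ coordinates are independent of this event. With positive probability, they lie within $\tau/\sqrt2$ of those of $a^0$. The resulting lower bound does not depend on $d$, which proves Proposition 4.
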